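# The Noise Floor of Simplex Volume Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Ma, Li, So and Sidiropoulos interpreted several forms of simplex volume minimization (SVMin) as high-SNR approximations of maximum likelihood. This study determines how far that interpretation goes. We use their model, with uniform data on a simplex of $N\ge3$ vertices in $\mathbb R^{N-1}$ and isotropic Gaussian noise of known level $\sigma$.

For volume-regularized matrix factorization with unlimited data, the smallest error over all regularization weights and all stationary points is $c_\star\sigma^2+O(\sigma^3)$ as $\sigma\to0$. The constant $c_\star$ is explicit and vanishes only for regular simplices. We also prove error floors for the soft-constrained and chance-type formulations.

We then construct an SVMin criterion that has no floor, no tuning parameter and no integral over the simplex. Its population global minimizers are exactly the true vertices at every noise level, and its large-sample covariance matches the Cramér–Rao bound in the limit $\sigma\to0$.

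## 1 Introduction

Suppose we fit a simplex to noisy data by trading its volume against a penalty on the points it leaves out. We may collect as many points as we like, and an oracle tells us the best trade-off. Will we find the true vertices? For the usual penalties the answer is generally no. For a suitably calibrated penalty it is yes.

### 1.1 Background and State of the Art

SVMin originated in hyperspectral unmixing [2], and it identifies the vertices from well-spread noiseless data [3, 4]. Noise is commonly handled by volume-regularized simplex-structured matrix factorization (SVMin-SSMF) [5, 6], by the soft constraints of SISAL [7], or by chance constraints [8].

Wu et al. [1] studied maximum likelihood (ML) for this problem under the name PRISM. They proved that, with infinite data, ML recovers the vertices at any noise level. The likelihood involves an integral with no known closed form, and they related the three SVMin approaches to approximations of that integral. Their Remark 1 observes that geometric analyses leave open whether more data can overcome noise. Huang et al. [9] proposed a product approximation, Pr-SISAL, and asked about its accuracy and about better approximations of the same kind.

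The later guarantees for noisy SVMin that we know of are upper bounds under bounded noise. For perturbations of size $\varepsilon$, Barbarino, Gillis and Saha [10] obtain error $O(\sqrt\varepsilon)$ under an expanded scattering condition, and $O(\varepsilon)$ under separability. Li, Guo and Zeng [12], building on [11], analyze a soft-penalized estimator when the noise shrinks with the target accuracy.

### 1.2 Contributions of This Study

All results concern the model of Section 3, with the true simplex fixed.

*1) The exact floor of SVMin-SSMF:* With infinite data and oracle tuning, the error is $c_\star\sigma^2+O(\sigma^3)$. Here $c_\star>0$ unless the simplex is regular. The proof also gives a weight that attains this error.

*2) Floors for other formulations:* For small $\sigma$, the soft-constrained formulation errs by at least $c\sigma$ unless all heights of the simplex are equal. The product formulation errs by at least $c\sigma^2$ unless the simplex is regular. The chance-type formulation of [1] errs by at least $c\sigma^2$ for every simplex.

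*3) Removal of the floor:* We construct a calibrated SVMin criterion that satisfies the identifiability theorem of [1] at every $\sigma$. It is also efficient when $T\to\infty$ and then $\sigma\to0$, where $T$ is the number of data points.

### 1.3 Comparison with Related Studies and Organization

The minimax lower bounds in [12, 13] apply to all estimators and vanish as $T\to\infty$. Ours apply to specific criteria and persist at $T=\infty$.

Consistency alone is available outside SVMin. It is achieved by the exponential-time estimator of [13], and third-moment methods [14] can be corrected for Gaussian noise. ML can also be approached by sampling [1, 15]. To our knowledge, no SVMin criterion was known to be identifiable under Gaussian noise, or efficient.

Our construction starts from the probit penalty of [1, 9]. Adjusting a surrogate likelihood so that its estimating equations hold exactly is a familiar device in quasi-likelihood source separation [16]. For global optimality we use the density-crossing argument that Eitan [17] applied to moments of marginals of convex bodies.

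Sections 2 and 3 set up the problem. Sections 4 and 5 give the lower bounds, Section 6 gives the construction, and Section 7 concludes. Longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notations

The norm $\|\cdot\|$ is Euclidean or Frobenius, $e_k$ is a unit vector, $\mathbf 1$ is an all-one array, and $t_+=\max\{t,0\}$. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$. We write
$$\kappa=\varphi(0),\qquad \nu=\frac{N-1}{N},\qquad \bar f(t)=\mathbb E f(t+Z).$$
The constants $c,C>0$, and those implicit in $O(\cdot)$, may depend on the true simplex.

### 2.2 Simplex

Let $\mathcal A$ be the set of affinely independent matrices $A=[a_1,\dots,a_N]\in\mathbb R^{(N-1)\times N}$. For $A\in\mathcal A$, let $\mathrm{vol}(A)$ be the volume of $\mathrm{conv}(A)$, and let $u_i(y)=b_i^\top y-c_i$ be the barycentric coordinates of $y$. Define
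$$h_i=1/\|b_i\|,\qquad n_i=-h_ib_i,\qquad \delta_i(y)=h_iu_i(y),\qquad \rho_{ij}=n_i^\top n_j .$$
Thus $h_i$ is the height over facet $i$, $n_i$ is the outer unit normal, and $\delta_i$ is the signed distance to the facet's hyperplane, positive inside. Since $\sum_i b_i=0$,
$$\frac1{h_i}+\sum_{j\ne i}\frac{\rho_{ij}}{h_j}=0. \tag{1}$$
The simplex is *regular* if its edges have equal length. Equivalently, all $h_i$ are equal and all $\rho_{ij}$ with $i\ne j$ are equal.

For $i\ne k$, let $D_{ik}$ be the derivative with respect to $A$ in the direction $E_{ik}=(a_k-a_i)e_k^\top$.

**Fact 1.** *The $E_{ik}$ form a basis, and every $W$ equals $\sum_{i\ne k}h_i^{-1}(n_i^\top We_k)E_{ik}$. Moreover,*
$$D_{ik}\log\mathrm{vol}=1,\quad D_{ik}u_i=u_k,\quad D_{ik}u_k=-u_k,$$
$$D_{ik}\delta_i(y)=h_i\big(u_k(y)-\rho_{ik}\delta_i(y)/h_k\big)=h_i\,u_k\big(y+\delta_i(y)n_i\big).$$
*The remaining $u_j$ and $\delta_j$ have derivative zero.*

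To see this, note that replacing $A$ by $A+\varepsilon E_{ik}$ multiplies the volume by $1+\varepsilon$. It divides $u_k$ by $1+\varepsilon$, and it preserves $u_i+u_k$ and the other coordinates. The expansion of $W$ is checked by multiplying column $k$ by each $b_j^\top$, $j\ne k$.

### 2.3 The Probit Loss

Let $\ell=-\log\Phi$.

**Fact 2.** *On $\mathbb R$ we have $\ell'<0$, $0<\ell''<1$ and $\ell'''<0$. The functions $\ell,|\ell'|,\ell''$ are at most $Ce^{-t}$, and $\bar\ell(0)=1$.*

The statements on $\ell''$ and $\ell'''$ are Sampford's inequalities for the normal hazard rate [18]. The decay follows from Gaussian tails, and $\bar\ell(0)=1$ because $\Phi(Z)$ is uniform.

## 3 Model and Formulations

Let $N\ge3$ and $A_0\in\mathcal A$. The data $y_1,\dots,y_T$ are independent copies of
$$y=A_0s+\sigma z,$$
where $s$ is uniform on the unit simplex of $\mathbb R^N$, $z\sim\mathcal N(0,I_{N-1})$ is independent of $s$, and $\sigma>0$ is known. This is the setting of [1, Section 5].

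For infinite data, the formulations of interest are the following functions on $\mathcal A$:
$$\begin{aligned}
F_{\rm SSMF}(A)&=\log\mathrm{vol}(A)+\lambda^{-1}\,\mathbb E\,\mathrm{dist}(y,\mathrm{conv}(A))^2,\\
F_{\rm soft}(A)&=\log\mathrm{vol}(A)+\lambda^{-1}\textstyle\sum_i\mathbb E\,(-u_i(y))_+,\\
F_{\rm chance}(A)&=\log\mathrm{vol}(A)+\mathbb E\max_i\ell(\delta_i(y)/\sigma),\\
F_{\rm prod}(A)&=\log\mathrm{vol}(A)+\lambda^{-1}\textstyle\sum_i\mathbb E\,\ell(\delta_i(y)/\sigma).
\end{aligned}$$
The first three are those derived in [1]. The last is the $(N-1)$-dimensional analogue of Pr-SISAL [9], with a free weight.

The *floor* of a formulation $F$ is
$$\mathcal E(\sigma)=\inf\{\|A-A_0\| : A\in\mathcal A,\ \nabla F(A)=0\text{ for some }\lambda>0\},$$
with $\inf\emptyset=\infty$. The stationary set is invariant under column permutations, so labeling plays no role. This definition grants the method the best weight and the best initialization. It also avoids the degeneracy, noted in [1], that $F_{\rm SSMF}\to-\infty$ as the simplex flattens.

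## 4 The Floor of Volume-Regularized Matrix Factorization

### 4.1 The Result

Let
$$g(\rho)=\frac{\rho(1-\rho)}{1+\sqrt{1-\rho^2}} .$$
Using the heights and normals of $A_0$, define an array $\Gamma$ and a linear map $\mathcal L$, both indexed by pairs $i\ne k$:
$$\Gamma_{ik}=\frac{N-1}{6}\sum_{j\ne i,k}\frac{g(\rho_{ij})}{h_j},\qquad
(\mathcal LW)_{ik}=\frac1N\,n_i^\top W\Big(e_k+\sum_{j\ne i}e_j\Big).$$
With $X_{ik}=n_i^\top We_k$, Fact 1 gives
$$Q(W):=\sum_{i\ne k}\frac{X_{ik}}{h_i}(\mathcal LW)_{ik}=\sum_i\frac{\sum_{k\ne i}X_{ik}^2+(\sum_{k\ne i}X_{ik})^2}{Nh_i}\ge c\|W\|^2. \tag{2}$$
Hence $\mathcal L$ is injective, and it is invertible because both spaces have dimension $N(N-1)$. Put
$$H_\mu=\mathcal L^{-1}(\Gamma-\mu\mathbf 1),\qquad c_\star=\min_{\mu\in\mathbb R}\|H_\mu\| .$$

**Theorem 1.** *Fix $A_0\in\mathcal A$ with $N\ge3$.*

*(a) As $\sigma\to0$,*
$$\mathcal E_{\rm SSMF}(\sigma)=c_\star\sigma^2+O(\sigma^3).$$
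*For each fixed $\mu$, the weight $\lambda=\sigma^2/2+2\kappa\mu\sigma^3$ yields a local minimizer $A_0+\sigma^2H_\mu+O(\sigma^3)$.*

*(b) We have $c_\star=0$ if and only if $\mathrm{conv}(A_0)$ is regular.*

*(c) Let $\sigma$ be sufficiently small and let $0<r<\mathcal E_{\rm SSMF}(\sigma)$. Almost surely, for all large $T$, no $\lambda>0$ gives the sample version of $F_{\rm SSMF}$ a stationary point within distance $r$ of $A_0$.*

For example, the triangle with vertices $(0,0),(1,0),(0,1)$ has
$$\|H_\mu\|^2=2\big[(\mu-\tfrac13)^2+(\mu+\tfrac23)^2+(1+(1+\sqrt2)\mu)^2\big],$$
so its floor is approximately $1.09\,\sigma^2$.

**Remark 1.** Part (c) covers all data-driven choices of $\lambda$. The floor is also unchanged if $\log\mathrm{vol}$ is replaced by any function of the volume with positive derivative, since this only rescales $\lambda$ at each stationary point.

### 4.2 Where the Floor Comes From

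Define
$$G_{ik}(A)=-\tfrac12D_{ik}\,\mathbb E\,\mathrm{dist}(y,\mathrm{conv}(A))^2 .$$
By Fact 1, $A$ is stationary exactly when
$$G_{ik}(A)=\lambda/2\quad\text{for all }i\ne k. \tag{3}$$
One may view $G_{ik}$ as the outward pressure of the data on facet $i$, weighted toward vertex $k$. Along a flat boundary this pressure is $\sigma^2/4$, which a single weight can balance. Where two facets meet, there is a correction that depends on their angle. The following expansion, proved in Appendices A and B, makes this precise.

**Proposition 1.** *For small $\sigma$, uniformly over $\|H\|\le\sigma$,*
$$G_{ik}(A_0+H)=\frac{\sigma^2}4+\kappa\sigma^3\Gamma_{ik}-\kappa\sigma(\mathcal LH)_{ik}+O\big(\sigma^4+\sigma^2\|H\|+\|H\|^2\big).$$

In particular, an error of order $\sigma^2$ requires $\lambda=\sigma^2/2+O(\sigma^3)$. The choice $\lambda=2\sigma^2$, which matches the Gaussian exponent, leaves an error of at least $c\sigma$.

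### 4.3 Proof of Theorem 1

*(a)* Any weight can be written as $\lambda=\sigma^2/2+2\kappa\mu\sigma^3$. Suppose $A_0+H$ is stationary and $\|H\|\le(c_\star+1)\sigma^2$. Then (3) and Proposition 1 give $H=\sigma^2H_\mu+O(\sigma^3)$, with a constant independent of $\mu$. Hence $\mathcal E_{\rm SSMF}\ge c_\star\sigma^2-O(\sigma^3)$.

Conversely, fix $\mu$ and consider $A=A_0+\sigma^2H_\mu+W$ with $\|W\|\le\sigma^2$. Proposition 1 gives
$$D_{ik}F_{\rm SSMF}(A)=\frac{2\kappa\sigma}{\lambda}\big[(\mathcal LW)_{ik}+O(\sigma^3)\big].$$
By Fact 1, the derivative at $A$ in the direction $W$ is
$$\frac{2\kappa\sigma}{\lambda}\big[Q(W)+O(\sigma^3\|W\|+\sigma^2\|W\|^2)\big].$$
By (2), this is positive on the sphere $\|W\|=C\sigma^3$ when $C$ is large and $\sigma$ is small. The minimum over the enclosed ball is therefore interior, and so it is a local minimizer. Choosing the best $\mu$ proves (a).

*(b)* We have $c_\star=0$ exactly when all $\Gamma_{ik}$ are equal. This holds for a regular simplex.

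Conversely, suppose they are equal. Then $g(\rho_{ik})/h_k$ does not depend on $k$, for each $i$. The symmetric array $g(\rho_{ik})/(h_ih_k)$ is thus constant along rows, so it has a single value $\gamma_0$.

By (1), some $\rho_{ik}$ is negative, and hence $\gamma_0<0$. Now $\Gamma_{ik}=(N-1)(N-2)\gamma_0h_i/6$, so the heights are equal. All $g(\rho_{ik})$ then share one negative value. Since $g\ge0$ on $[0,1)$ and $g$ is strictly increasing on $(-1,0)$, all $\rho_{ik}$ are equal. The simplex is regular.

*(c)* On the closed ball of radius $r$ about $A_0$, the $G_{ik}$ are positive by Proposition 1. By (3), there is no point of the ball at which they are all equal. Thus $\max G_{ik}-\min G_{ik}$ has a positive minimum on the ball.

The integrands of the $G_{ik}$, given in Appendix A, are continuous in $A$ and bounded by $C(1+\|y\|)$. Their sample means therefore converge uniformly on the ball, almost surely. For large $T$, the sample version of (3) fails for every $\lambda$. ∎

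## 5 Floors of the Other Formulations

The other three formulations also have floors.

**Theorem 2.** *Fix $A_0\in\mathcal A$ with $N\ge3$. There is $c>0$ such that the following hold for all sufficiently small $\sigma$.*

*(a) If the heights of $A_0$ are not all equal, then $\mathcal E_{\rm soft}(\sigma)\ge c\sigma$.*

*(b) If $\mathrm{conv}(A_0)$ is not regular, then $\mathcal E_{\rm prod}(\sigma)\ge c\sigma^2$.*

*(c) In all cases, $\mathcal E_{\rm chance}(\sigma)\ge c\sigma^2$.*

The proof is in Appendix C. It explains the larger floor in (a): facet $i$ needs the weight $\lambda\approx\kappa\sigma/h_i$, and one weight cannot serve unequal heights.

## 6 Calibrated SVMin

### 6.1 The Formulation

The coordinate $u_i(y)$ carries noise of standard deviation $\tau_i=\sigma/h_i$. We let the penalty on that coordinate depend on $\tau_i$:
$$\Lambda_\tau(u)=w(\tau)\,\ell(u/\tau)+\alpha(\tau)\,u+\beta(\tau).$$
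To specify the coefficients, let $I_0(\tau),I_1(\tau),I_2(\tau)$ be the integrals of $\bar\ell'(t)$, $t\bar\ell'(t)$ and $\bar\ell(t)$, respectively, against $(1-\tau t)_+^{N-2}\,dt$ on $(0,\infty)$. Set
$$w=\frac1{N\tau I_1-I_0},\qquad \alpha=-(N-1)wI_0,\qquad \beta=-(N-1)w\tau I_2-\frac\alpha N. \tag{4}$$

Let $U=s_1$, whose density is $(N-1)(1-u)^{N-2}$ on $(0,1)$. Then $1/w=\mathrm{Cov}(U,\bar\ell'(U/\tau))/(\nu\tau)$, which is positive because $\bar\ell'$ is strictly increasing.

The noise-averaged penalty is
$$\tilde\Lambda_\tau(u)=\mathbb E\Lambda_\tau(u+\tau Z)=w\bar\ell(u/\tau)+\alpha u+\beta .$$
By Fact 2, $\tilde\Lambda_\tau''>0$ and $\tilde\Lambda_\tau'''<0$. The substitution $u=\tau t$ shows that (4) is equivalent to
$$\mathbb E\tilde\Lambda_\tau(U)=0,\qquad \mathbb E\tilde\Lambda_\tau'(U)=0,\qquad \mathbb E[U\tilde\Lambda_\tau'(U)]=\nu. \tag{5}$$

*Calibrated SVMin* minimizes the average of
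$$m(y;A)=\log\mathrm{vol}(A)+\sum_{i=1}^N\Lambda_{\sigma/h_i}(u_i(y)),$$
where $h_i$ and $u_i$ belong to the candidate $A$. The functions $w,\alpha,\beta$ depend only on $N$ and can be tabulated once. Each data point then costs $O(N^2)$ operations.

### 6.2 Identifiability and Efficiency

Write $F_{\rm cal}(A)=\mathbb E\,m(y;A)$.

**Theorem 3.** *For every $N\ge3$, $A_0\in\mathcal A$ and $\sigma>0$, the global minimizers of $F_{\rm cal}$ over $\mathcal A$ are exactly the column permutations of $A_0$.*

**Theorem 4.** *Let $\Theta\subset\mathcal A$ be compact and invariant under column permutations, with $A_0$ in its interior. Let $\hat A_T$ minimize $\sum_tm(y_t;A)$ over $\Theta$, with its columns ordered to be closest to $A_0$.*

*(a) For every $\sigma>0$, $\sqrt T\,\mathrm{vec}(\hat A_T-A_0)$ converges in law to a Gaussian $\mathcal N(0,\Sigma_\sigma)$.*

*(b) Let $J_\sigma$ be the Fisher information for $A$ in one data point. As $\sigma\to0$,*
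$$J_\sigma^{1/2}\Sigma_\sigma J_\sigma^{1/2}\to I,\qquad \mathrm{tr}\,\Sigma_\sigma=O(\sigma).$$

Thus, at high SNR, exact ML can improve the large-sample variance of calibrated SVMin only by a factor that tends to one. Theorem 4 is proved in Appendix E.

### 6.3 Proof of Theorem 3

For a non-constant $p\in\mathbb R^N$, let $\theta(p)=\mathrm{sd}(p^\top s)/\mathrm{sd}(U)$. Given $A\in\mathcal A$, define $p_i$ by $u_i(A_0s)=p_i^\top s$. We need two lemmas, both proved in Appendix D. The first follows the method of [17], and the second is a classical type of simplex inequality.

**Lemma 1.** *Let $X=p^\top s$ and $X^*=\mathbb EX+\theta(p)(U-1/N)$. If $f\in C^3(\mathbb R)$ and $f'''<0$, then $\mathbb Ef(X)\ge\mathbb Ef(X^*)$. Equality holds only if $X$ and $X^*$ have the same law.*

**Lemma 2.** $\ \log\mathrm{vol}(A)-\log\mathrm{vol}(A_0)\ge-\nu\sum_i\log\theta(p_i)$.

By (5), $F_{\rm cal}(A_0)=\log\mathrm{vol}(A_0)$. Averaging over the noise and applying Lemma 2 gives
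$$F_{\rm cal}(A)-F_{\rm cal}(A_0)\ge\sum_i\Psi_{\tau_i}(p_i),\qquad
\Psi_\tau(p):=\mathbb E\tilde\Lambda_\tau(p^\top s)-\nu\log\theta(p). \tag{6}$$
Write $\theta=\theta(p)$. Lemma 1, convexity and (5) yield, in that order,
$$\mathbb E\tilde\Lambda_\tau(X)\ge\mathbb E\tilde\Lambda_\tau(X^*)\ge\mathbb E\big[\tilde\Lambda_\tau(U)+\tilde\Lambda_\tau'(U)(X^*-U)\big]=\nu(\theta-1).$$
Hence $\Psi_\tau(p)\ge\nu(\theta-1-\log\theta)\ge0$ for every $\tau$. So $A_0$ and its column permutations are global minimizers.

Now suppose $\Psi_\tau(p)=0$. Strict convexity forces $X^*=U$, and Lemma 1 then shows that $p^\top s$ has the law of $U$. In particular, the entries of $p$ have minimum $0$ and maximum $1$. If two entries were positive, we would have $\Pr(p^\top s\le\varepsilon)=O(\varepsilon^2)$, whereas $\Pr(U\le\varepsilon)\ge\varepsilon$. So $p=e_j$ for some $j$.

At a global minimizer, therefore, each barycentric coordinate of $A$ is a barycentric coordinate of $A_0$. These $N$ functions are distinct, so $A$ is a column permutation of $A_0$. ∎

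## 7 Conclusion and Discussion

Within the uniform-plus-Gaussian model, we established the following.

1. Oracle tuning brings the error of SVMin-SSMF to $c_\star\sigma^2+O(\sigma^3)$ and no lower. The constant is positive for every non-regular simplex.
2. The other formulations considered have floors under the conditions of Theorem 2.
3. Calibrating the facet penalties restores exact identifiability at all noise levels, and gives efficiency as $\sigma\to0$.

Our small-noise expansions fix $N$ and $A_0$. The lower bounds do not cover regularizers other than functions of the volume, or modified preprocessing. The calibrated criterion is non-convex, and we do not claim an efficient algorithm for its global minimization.

## Appendix

In Appendices A and C we take $A=A_0+H$ with $\|H\|\le\sigma$, and geometric quantities refer to $A$. They differ from those of $A_0$ by $O(\|H\|)$, which the stated remainders absorb. Put
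$$x=As,\qquad y'=x+\sigma z,\qquad R=\sigma(1+\|z\|).$$
Then $y=y'-Hs$, and both $y$ and $y'$ lie in the ball $B(x,R)$.

### A. Proof of Proposition 1

We start with the contribution of one facet.

**Lemma 3.** *If $|f(t)|\le Ce^{-t}$ on $\mathbb R$, then*
$$\frac1\sigma\mathbb E\Big[f\Big(\frac{\delta_i(y')}\sigma\Big)D_{ik}\delta_i(y')\Big]=\int_0^\infty\!\bar f(t)\,dt-(N-1)\sigma\Big(\frac1{h_i}+\frac{\rho_{ik}}{h_k}\Big)\int_0^\infty\! t\bar f(t)\,dt+O(\sigma^2).$$

*Proof.* By Fact 1, $D_{ik}\delta_i(y')$ depends on $z$ only through its component tangent to facet $i$, and it does so affinely. That component is centered and independent of $n_i^\top z$. We may therefore replace $D_{ik}\delta_i(y')$ by $D_{ik}\delta_i(x)$.

Let $\tau=\sigma/h_i$ and $t=\delta_i(x)/\sigma$. The density of $t$ is $(N-1)\tau(1-\tau t)_+^{N-2}$, and $\mathbb E[s_k\mid t]=(1-\tau t)/(N-1)$. The left side thus equals
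$$\int_0^{1/\tau}\bar f(t)\Big[(1-\tau t)^{N-1}-(N-1)(1-\tau t)^{N-2}\frac{\sigma t\rho_{ik}}{h_k}\Big]dt .$$
Expanding in $\sigma$ and using $|\bar f(t)|\le Ce^{-t}$ gives the claim. ∎

Next consider two unit normals $n,n'$ with inner product $\rho\in(-1,1)$. Use the coordinates $t_1=n^\top v$ and $t_2=n'^\top v$. Let $d(t_1,t_2)$ be half the squared distance from $v$ to the wedge $\{t_1\le0,t_2\le0\}$, and put
$$\Delta(t_1,t_2)=d(t_1,t_2)-\tfrac12(t_1)_+^2-\tfrac12(t_2)_+^2 .$$

**Lemma 4.** *If $\zeta=(\zeta_1,\zeta_2)$ is a standard Gaussian pair with correlation $\rho$, then*
$$\gamma(\rho):=\mathbb E\int_{\mathbb R_+^2}\partial_1\Delta(\zeta-t)\,dt=\kappa\Big(\frac{g(\rho)}6-\frac\rho3\Big).$$

Lemma 4 is proved in Appendix B. We now prove the proposition for a fixed pair $i\neq k$.

*Step 1: localization.* For $I\subseteq\{1,\dots,N\}$, let $P_I$ be the projection onto $\{\delta_j\ge0,\ j\in I\}$. Define
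$$r_I(v)=v-P_Iv,\qquad \psi_I(v)=r_I(v)^\top(a_k-a_i)\,u_k(P_Iv).$$
Write $\psi$ when $I$ is the full set. The squared distance is the minimum of $\|y-A\xi\|^2$ over the unit simplex, and the minimizer is unique. Differentiating this minimum gives $G_{ik}(A)=\mathbb E\psi(y)$.

For single facets,
$$\psi_{\{i\}}=(-\delta_i)_+D_{ik}\delta_i,\qquad \psi_{\{j\}}=0\quad(j\ne i).$$
Indeed, $n_j\perp a_k-a_i$ for $j\ne i,k$, and $u_k$ vanishes on the hyperplane of facet $k$.

Let $\mathcal J=\{j:\delta_j(x)\le R\}$. Each $P_I$ is nonexpansive and fixes $x$. For $v\in B(x,R)$, the point $P_{I\cap\mathcal J}v$ therefore stays in that ball and satisfies all constraints outside $\mathcal J$. Hence
$$P_I=P_{I\cap\mathcal J}\quad\text{on }B(x,R). \tag{7}$$
On this ball, $\psi_I$ is $O(R+R^2)$ and has Lipschitz constant $O(1+R)$. Also, $\Pr(|\mathcal J|\ge q\mid z)=O(R^q)$ for $q=1,2,3$.

*Step 2: expansion of $\mathbb E\psi(y')$.* If $|\mathcal J|\le2$, then (7) gives, at $y'$,
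$$\psi=\psi_{\{i\}}+\sum_{j<j'}\big(\psi_{\{j,j'\}}-\psi_{\{j\}}-\psi_{\{j'\}}\big).$$
The event $|\mathcal J|\ge3$ contributes $O(\sigma^4)$ to the expectation of each side.

For $f(t)=(-t)_+$, the two integrals in Lemma 3 are $1/4$ and $\kappa/3$. Together with (1), this gives
$$\mathbb E\psi_{\{i\}}(y')=\frac{\sigma^2}4+\frac{(N-1)\kappa\sigma^3}3\sum_{j\ne i,k}\frac{\rho_{ij}}{h_j}+O(\sigma^4). \tag{8}$$

A pair term vanishes unless $j,j'\in\mathcal J$. On that event it equals
$$s_k\,(r_{\{j,j'\}}-r_{\{j\}}-r_{\{j'\}})^\top(a_k-a_i)+O(R^2).$$
If the pair contains $k$, then $s_k=O(R)$ and the expectation is $O(\sigma^4)$. If it contains neither $i$ nor $k$, the term is zero.

For the pair $\{i,j\}$ with $j\ne k$, the residual difference is $\partial_1\Delta\,n_i+\partial_2\Delta\,n_j$, evaluated at $(-\delta_i(y'),-\delta_j(y'))$. The leading term is therefore $h_is_k\,\partial_1\Delta$. The density of $(\delta_i(x),\delta_j(x))$, multiplied by the conditional mean of $s_k$, is
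$$\frac{N-1}{h_ih_j}(1-s_i-s_j)_+^{N-2}=\frac{N-1}{h_ih_j}+O(R)\qquad(i,j\in\mathcal J).$$
Since $\partial_1\Delta$ is homogeneous of degree one, this pair contributes $(N-1)\sigma^3\gamma(\rho_{ij})/h_j+O(\sigma^4)$. Adding these terms to (8) and using Lemma 4,
$$\mathbb E\psi(y')=\sigma^2/4+\kappa\sigma^3\Gamma_{ik}+O(\sigma^4).$$

*Step 3: from $y'$ to $y$.* By (7), $\psi=\psi_{\{i\}}$ on $B(x,R)$ unless $|\mathcal J|\ge2$. By the Lipschitz bound, replacing $\psi$ by $\psi_{\{i\}}$ in $\mathbb E[\psi(y)-\psi(y')]$ costs $O(\sigma^2\|H\|)$.

The function $\psi_{\{i\}}$ vanishes on the ball unless $i\in\mathcal J$. On that event, its first factor is $O(R)$. Its second factor is $h_is_k+O(R)$ and changes by $O(\|H\|)$ between $y'$ and $y$.

The first factor changes by $-n_i^\top Hs\,\mathbb 1\{\delta_i(y')<0\}$, except when $|\delta_i(y')|\le\|H\|$. The exception has probability $O(\|H\|)$ given $z$, and the discrepancy there is at most $\|H\|$. Hence
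$$\mathbb E[\psi(y)-\psi(y')]=-h_i\,\mathbb E\big[\Phi(-\delta_i(x)/\sigma)\,s_k\,n_i^\top Hs\big]+O(\sigma^2\|H\|+\|H\|^2).$$
We have $\int_0^\infty\Phi(-t)\,dt=\kappa$. Under the uniform law on facet $i$,
$$\mathbb E[s_ks_j]=\frac{1+\mathbb 1\{j=k\}}{N(N-1)}\qquad(j,k\ne i). \tag{9}$$
Conditioning on $\delta_i(x)$ shows that the main term is $-\kappa\sigma(\mathcal LH)_{ik}+O(\sigma^2\|H\|)$. ∎

### B. Proof of Lemma 4

For $\rho=0$ we have $\Delta=0$, so assume $\rho\ne0$. Put $\omega=\sqrt{1-\rho^2}$. The function $2d$ takes the following values:

- $0$ on the wedge;
- $t_1^2$ when $t_1\ge0$ and $t_2\le\rho t_1$;
- $t_2^2$ when $t_2\ge0$ and $t_1\le\rho t_2$;
- $t_1^2+(t_2-\rho t_1)^2/\omega^2=t_2^2+(t_1-\rho t_2)^2/\omega^2$ elsewhere.

For $t_1\ne0$, this gives
$$2\Delta=\mathbb 1_{\{t_1>0\}}\Big[\frac{(t_2-\rho t_1)_+^2}{\omega^2}-(t_2)_+^2\Big]+
\begin{cases}\ \ \,\mathbb 1_{\{t_1<0\}}(t_1-\rho t_2)_+^2/\omega^2,&\rho<0,\\[2pt]
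-\mathbb 1_{\{t_1>0\}}(\rho t_2-t_1)_+^2/\omega^2,&\rho>0.\end{cases}$$
Since $\Delta=0$ for $t_1\le-|t_2|$, we have $\gamma=\mathbb E\int_{-\infty}^{\zeta_2}\Delta(\zeta_1,t)\,dt$.

For a standard Gaussian pair $(Z_1,Z_2)$ with correlation $a$,
$$q(a):=\mathbb E\big[(Z_1)_+^3\mathbb 1\{Z_2>0\}\big]=\kappa\big(1+\tfrac32a-\tfrac12a^3\big).$$
This follows from $\mathbb E[|Z_1|^3\mathbb 1\{Z_2>0\}]=2\kappa$ and $\mathbb E[Z_1^3\mid Z_2]=a^3Z_2^3+3a(1-a^2)Z_2$.

Integrating the three terms of $\Delta$ gives, for either sign of $\rho$,
$$6\gamma=\omega\,q(0)-q(\rho)-\frac\omega\rho\,q(-\omega).$$
Using $\rho^2+\omega^2=1$, we obtain
$$\frac{6\gamma}\kappa=\omega-1+\frac{1-\omega-2\rho^2}\rho=\frac{(1-\omega)(1-\rho)}\rho-2\rho=g(\rho)-2\rho.\qquad∎$$

### C. Proof of Theorem 2

It suffices to consider stationary points with $\|H\|\le\sigma$.

*(a)* By Fact 1, stationarity means
$$\lambda=\mathbb E[\mathbb 1\{u_i(y)<0\}u_k(y)]+\mathbb E(-u_k(y))_+\qquad(i\ne k).$$
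The last term is $O(\sigma^2)$. In the first term, replacing $u_k(y)$ by $s_k$ costs $O(\sigma^2)$, and then replacing $y$ by $y'$ costs $O(\|H\|)$. Thus
$$\lambda=\mathbb E[s_k\Phi(-\delta_i(x)/\sigma)]+O(\sigma^2+\|H\|)=\kappa\sigma/h_i+O(\sigma^2+\|H\|)$$
for every $i$. Two unequal heights force $\|H\|\ge c\sigma$.

*(b)* Stationarity means
$$-\lambda=\sigma^{-1}\mathbb E[\ell'(\delta_i(y)/\sigma)D_{ik}\delta_i(y)]\qquad(i\ne k).$$
We have $|\ell'|+\ell''\le Ce^{-t}$ and $\mathbb Ee^{-\delta_i(x)/\sigma}=O(\sigma)$. By the mean value theorem, replacing $y$ by $y'$ costs $O(\|H\|/\sigma)$.

Let $c_1=-\int_0^\infty t\bar\ell'(t)\,dt>0$. Lemma 3 and $\bar\ell(0)=1$ give
$$\lambda=1-(N-1)c_1\sigma\Big(\frac1{h_i}+\frac{\rho_{ik}}{h_k}\Big)+O(\sigma^2+\|H\|/\sigma).$$
Suppose the bracket, evaluated at $A_0$, had the same value $b$ for all $i\ne k$. Summing over $k$ and using (1) would give $(N-2)/h_i=(N-1)b$. All heights, and then all $\rho_{ik}$, would be equal. For a non-regular simplex two brackets therefore differ, which forces $\|H\|\ge c\sigma^2$.

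*(c)* Let $\delta=\min_i\delta_i$, so that the penalty is $\ell(\delta/\sigma)$. Let $r_{\rm in}$ be the inradius. Dilate the simplex about its incenter so that every $\delta_i$ grows at unit speed. As in (b), the derivative of $F_{\rm chance}$ is
$$\frac{N-1}{r_{\rm in}}-\frac1{\sigma\,\mathrm{vol}(A)}\int\frac{\varphi(\delta(v)/\sigma)}{\Phi(\delta(v)/\sigma)}\,S(v)\,dv+O(\|H\|/\sigma).$$
Here $S(v)=\Pr(v+\sigma z\in\mathrm{conv}(A))$, so that $S/\mathrm{vol}(A)$ is the density of $y'$. Note that $S\le\Phi(\delta/\sigma)$.

For $a\le r_{\rm in}$, the set $\{\delta\ge a\}$ has volume $(1-a/r_{\rm in})^{N-1}\mathrm{vol}(A)$. If $S$ were replaced by $\Phi(\delta/\sigma)$, the subtracted term would therefore be
$$\frac{N-1}{r_{\rm in}}\int_{-\infty}^{r_{\rm in}/\sigma}\varphi(t)\Big(1-\frac{\sigma t}{r_{\rm in}}\Big)^{N-2}dt=\frac{N-1}{r_{\rm in}}+O(\sigma^2).$$
The set $\{0\le\delta_1\le\delta_2\le\sigma\le\min_{j\ge3}\delta_j\}$ has volume at least $c\sigma^2$. On this set,
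$$\Phi(\delta/\sigma)-S\ge\Pr(n_1^\top z\le0,\ n_2^\top z>1)\ge c.$$
The derivative is thus at least $c\sigma-O(\sigma^2+\|H\|/\sigma)$. It can vanish only if $\|H\|\ge c\sigma^2$. ∎

### D. Proofs of Lemmas 1 and 2

*Lemma 1.* Let $q$ and $q^*$ be the densities of $X$ and $X^*$. Brunn's theorem says that the $(n-1)$th root of the volume of parallel sections of an $n$-dimensional convex body is concave on its support [19]. Hence $q^{1/(N-2)}$ is concave on its support.

Let $x_1$ be the left endpoint of the support of $q^*$. On $(x_1,\infty)$, the function $(q^*)^{1/(N-2)}$ is the positive part of an affine function, so it is convex. The set $\{t>x_1:q(t)>q^*(t)\}$ is therefore an interval. Call its endpoints $x_2\le x_3$, and take $x_2=x_3=x_1$ if it is empty. Then, almost everywhere,
$$(q-q^*)(t)\,(t-x_1)(t-x_2)(t-x_3)\le0 .$$

Let $f_2$ be the quadratic that interpolates $f$ at $x_1,x_2,x_3$, counting multiplicity. The interpolation remainder is $f(t)-f_2(t)=\frac16f'''(\xi_t)\prod_j(t-x_j)$ for some $\xi_t$. So $(f-f_2)(q-q^*)\ge0$, strictly almost everywhere on $\{q\ne q^*\}$.

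The means and variances of $X$ and $X^*$ agree, so $\int f_2\,(q-q^*)=0$. Integration proves both claims. ∎

*Lemma 2.* Both sides are unchanged when one invertible affine map is applied to both simplices. We may thus take $A_0$ regular, with height $h$. The covariance of $A_0s$ is then isotropic, so $\theta(p_i)=h/h_i$.

Any $N-1$ of the $b_i$ have determinant $\pm1/((N-1)!\,\mathrm{vol}(A))$. The Cauchy–Binet formula and two uses of the AM–GM inequality give
$$\nu^{-(N-1)}\ge\det\Big(\sum_in_in_i^\top\Big)=\frac{\sum_k\prod_{i\ne k}h_i^2}{((N-1)!\,\mathrm{vol}(A))^2}\ge\frac{N\prod_ih_i^{2\nu}}{((N-1)!\,\mathrm{vol}(A))^2}.$$
Both inequalities are equalities for a regular simplex. Hence $\mathrm{vol}(A)/\mathrm{vol}(A_0)\ge\prod_i(h_i/h)^\nu$. ∎

### E. Proof of Theorem 4

*(a)* We first show that $\nabla^2\Psi_\tau(e_1)\succ0$. By symmetry in coordinates $2,\dots,N$, this Hessian splits between $\mathrm{span}\{\mathbf 1,e_1\}$ and $\{v:v_1=0,\ \mathbf 1^\top v=0\}$. On the first space it is positive definite, because $\tilde\Lambda_\tau''>0$ and $\theta$ is locally affine there.

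On the second space,
$$\theta(e_1+v)^2=1+\|v\|^2/\nu,\qquad \mathbb E[(v^\top s)^2\mid U]=\frac{(1-U)^2\|v\|^2}{N(N-1)}.$$
Integration by parts and (5) give
$$\mathbb E[\tilde\Lambda_\tau''(U)U(1-U)]=\mathbb E[\tilde\Lambda_\tau'(U)(NU-1)]=N-1.$$
The eigenvalue on the second space is therefore
$$\frac{\mathbb E[\tilde\Lambda_\tau''(U)(1-U)^2]}{N(N-1)}-1=\frac{\mathbb E\big[\tilde\Lambda_\tau''(U)(1-U)(1-(N+1)U)\big]}{N(N-1)}.$$
The factor $(1-U)(1-(N+1)U)$ has mean zero and changes sign once, from positive to negative. Since $\tilde\Lambda_\tau''$ is strictly decreasing, the eigenvalue is positive.

For every $\tau$, the function $\Psi_\tau$ attains its minimum $0$ at each $e_i$. Thus $\Psi_\tau(p)\ge c\|p-e_i\|^2$ near $e_i$, locally uniformly in $\tau$. Since $A_0=A[p_1,\dots,p_N]^\top$, inequality (6) gives quadratic growth of $F_{\rm cal}$ at $A_0$. Hence $B:=\nabla^2F_{\rm cal}(A_0)\succ0$.

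On $\Theta$, the loss $m$ is smooth in $A$, and it and its first two derivatives are bounded by polynomials in $\|y\|$. The uniform law of large numbers and Theorem 3 give consistency.

A consistent M-estimator is asymptotically normal if its loss is differentiable and locally Lipschitz with a square-integrable constant, and its population Hessian is nonsingular [20, Theorem 5.23]. The covariance is
$$\Sigma_\sigma=B^{-1}VB^{-1},\qquad V=\mathbb E[\nabla m\,\nabla m^\top].$$

*(b)* Gradients are now taken with respect to $\mathrm{vec}(A)$ at $A_0$, and $x=A_0s$. The data density is $p(y;A)=S(y)/\mathrm{vol}(A)$, with $S$ as in Appendix C. Put
$$t_i=\delta_i(y)/\sigma,\qquad \chi=-\nabla\log p(y;A_0),\qquad \xi=\sigma^{-1}\sum_i\ell'(t_i)\nabla\delta_i(y).$$
Thus $J_\sigma=\mathbb E[\chi\chi^\top]$. Since $t_i\ge-\|z\|$, both $\ell(t_i)$ and $|\ell'(t_i)|$ are at most $C(1+\|z\|^2)$.

*Step 1: $\mathbb E\|\nabla m-\xi\|^2=O(1)$.* The integrals $I_j$ are Lipschitz on $[0,\infty)$, and $I_0(0)=-1$. By (4), as $\tau\to0$ we have $w=1+O(\tau)$, while $w',\alpha,\alpha',\beta'$ stay bounded. Differentiating $m$ then shows that $\nabla m-\xi$ is bounded by a fixed polynomial in $\|z\|$.

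*Step 2: $\mathbb E\|\chi-\xi\|^2=o(1/\sigma)$.* Let $L=\log(1/\sigma)$. Call an outcome *good* if $\|z\|\le L$ and there is an $i$ such that $\delta_j(x)>4L\sigma$ for all $j\ne i$. On a good outcome, the simplex and the half-space $\{\delta_i\ge0\}$ coincide inside $B(y,3L\sigma)$.

Let $\varphi_\sigma$ be the noise density. Differentiating an integral over a moving domain gives
$$\nabla S(y)=\sum_j\int_{\text{facet }j}\varphi_\sigma(y-v)\,\nabla\delta_j(v)\,dv .$$
The same formula over the hyperplane $\{\delta_i=0\}$ gives $\nabla\Phi(t_i)$. Gaussian tail bounds outside the ball yield
$$|S(y)-\Phi(t_i)|+\sigma\|\nabla S(y)-\nabla\Phi(t_i)\|=O(e^{-4L^2}).$$
For small $\sigma$, we also have $\Phi(t_i)\ge e^{-L^2}$, and $|\ell'(t_j)|=O(e^{-4L^2})$ for $j\ne i$. Hence $\chi-\xi=\nabla\log\mathrm{vol}+o(1)$, uniformly over good outcomes.

The other outcomes have probability $O(L^2\sigma^2)$. Both $\xi$ and $\chi=-\sigma^{-1}\mathrm{vec}\,\mathbb E[zs^\top\mid y]$ have $L^8$ norm $O(1/\sigma)$. By Hölder's inequality, these outcomes contribute $O(\sigma^{-2}(L\sigma)^{3/2})=o(1/\sigma)$.

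*Step 3: $J_\sigma\succeq(c/\sigma)I$.* Let $\|W\|=1$. Consider the disjoint events
$$\{\|z\|\le1,\ \delta_i(x)\le\sigma,\ \delta_j(x)>4L\sigma\text{ for }j\ne i\},\qquad i=1,\dots,N.$$
Each has probability at least $c\sigma$. On the $i$th event,
$$\sigma\langle\xi,W\rangle=\ell'(t_i)\,n_i^\top Ws+o(1),\qquad |\ell'(t_i)|\ge|\ell'(2)|,$$
and the conditional law of $s$ tends to the uniform law on facet $i$. By (9) and (2), $\sigma\,\mathbb E\langle\xi,W\rangle^2\ge cQ(W)-o(1)$, uniformly in $W$. Step 2 transfers this bound to $\chi$.

*Step 4: conclusion.* Theorem 3 gives $\int\nabla m(y;A)\,p(y;A)\,dy=0$ for every $A\in\mathcal A$. Differentiating at $A_0$ yields $B=\mathbb E[\nabla m\,\chi^\top]$.

Steps 1–3 give $\mathbb E\|J_\sigma^{-1/2}(\nabla m-\chi)\|^2\to0$. By the Cauchy–Schwarz inequality, both $J_\sigma^{-1/2}BJ_\sigma^{-1/2}$ and $J_\sigma^{-1/2}VJ_\sigma^{-1/2}$ tend to $I$. Hence $J_\sigma^{1/2}\Sigma_\sigma J_\sigma^{1/2}\to I$, and Step 3 gives $\mathrm{tr}\,\Sigma_\sigma=O(\sigma)$. ∎
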